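# On the Gap Between Row-Orthogonal and IID Sensing Matrices for Arbitrary Estimation Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This letter asks whether a sensing matrix with orthogonal rows is better than an independent identically distributed (IID) Gaussian matrix for every signal distribution and every quantity to be estimated. We consider an $M\times N$ partial discrete Fourier transform (DFT) matrix with a random unitary scrambler. We prove that its signal-to-noise ratio (SNR) gain over the IID matrix asymptotically lies between $1/\sqrt{1+M/N}$ and $1/(1-M/N)$, uniformly over all tasks. Both limits are sharp. Thus the IID matrix can be the better one, but never by more than 1.51 dB.

**Index Terms**—Compressed sensing, partial DFT, row-orthogonal matrices, MMSE, comparison of channels.

## I. Introduction

Turbo signal recovery (TSR) [1] is a low-complexity compressed sensing algorithm for partial DFT matrices. Ma, Yuan and Ping [2] showed that its state evolution is better, at every iteration, than that of approximate message passing (AMP) [3] with an IID matrix. The state evolution has since been proved for unitarily invariant matrices [4], [5], and universality results cover various randomly signed transforms [6].

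An advantage of orthogonal rows has also been found by the replica method [7], [8] and for the LASSO [9]. The replica formula is proved in [10] under a high-temperature condition. With nonlinear measurements, an uneven spectrum can be preferable [11]. Each of these results concerns recovery of the signal, for a particular signal model or estimator.

Less is known for general signals. Concavity of mutual information [12] shows that equal singular values maximize the total information about the signal, averaged over a random rotation. This says nothing about an individual feature of the signal. Ordering the minimum mean-squared errors (MMSEs) of all features is a form of the "less noisy" order of Körner and Marton [13], [14]. To our knowledge, the only available comparison of this kind simulates one system from the other by adding noise. Its cost is set by the extreme singular values.

In this letter we ask whether the ordering in [2] survives for optimal estimation of an arbitrary feature of an arbitrary signal. It does not, even for the signal model and matrix of [2]. We then determine exactly how far it can be reversed and how large the advantage can be. The extreme squared singular values are replaced by their quadratic and harmonic means. The proof rests on an exact identity for the MMSE and needs no state evolution or replica assumption.

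## II. Problem Description

Fix $\delta\in(0,1)$, let $M=\lfloor\delta N\rfloor$, and consider
$$\mathbf y=\mathbf A\mathbf x+\mathbf n,\qquad \mathbf n\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I),\quad\sigma^2>0,\tag{1}$$
where $\mathbf A\in\mathbb C^{M\times N}$ is known to the estimator.

A *task* is a joint distribution of a signal $\mathbf x\in\mathbb C^N$ and a target $\mathbf u\in\mathbb R^d$, independent of $(\mathbf A,\mathbf n)$ and normalized by
$$\mathrm E\|\mathbf u\|^4\le1.$$
The task and $d$ may depend on $N$ in any way. No condition is imposed on $\mathbf x$. Define
$$\mathrm{mmse}_{\mathbf A}(\sigma^2)=\mathrm E\big\|\mathbf u-\mathrm E\{\mathbf u\mid\mathbf y,\mathbf A\}\big\|^2 .$$

We compare two ensembles, normalized as in [2]:

- **IID:** the entries of $\mathbf A$ are independent $\mathcal{CN}(0,1/N)$.
- **DFT:** $\mathbf A=\mathbf F_{\rm partial}\boldsymbol\Theta$, where $\mathbf F_{\rm partial}$ consists of $M$ random rows of the unitary DFT matrix $\mathbf F$ and $\boldsymbol\Theta$ is an independent Haar unitary matrix.

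The second ensemble is the uniform distribution on matrices with orthonormal rows. Some scrambling is unavoidable when signals are arbitrary. For example, let $u=\pm1$ be equiprobable and $\mathbf x=u\sqrt N\,\mathbf F^{\rm H}\mathbf e_1$. Without $\boldsymbol\Theta$ the MMSE is at least $1-\delta$ at every noise level, whereas $\mathrm{mmse}_{\rm IID}(\sigma^2)\to0$.

We seek the smallest SNR adjustments that make each ensemble as good as the other for all tasks.

## III. An Equivalent Channel

### A. Reduction to Unequal Noise Variances

Given a pair $(\mathbf z,\mathbf u)$ with $\mathbf z\in\mathbb C^M$, consider
$$\mathbf r=\mathbf Q\mathbf z+\mathbf w,\qquad \mathbf w\sim\mathcal{CN}(\mathbf 0,\mathrm{diag}(\mathbf v)),\tag{2}$$
where $\mathbf Q$ is an independent $M\times M$ Haar unitary matrix. Let $\mathcal E(\mathbf v)\in[0,1]$ be the MMSE of $\mathbf u$ given $(\mathbf r,\mathbf Q)$. Since noise can always be added, $\mathcal E$ is non-decreasing in each $v_i$.

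Let $s_1,\dots,s_M$ be the eigenvalues of $\mathbf A\mathbf A^{\rm H}$ for the IID ensemble, and let $\mathbf V=\mathbf F_{\rm partial}\boldsymbol\Theta$. Up to an irrelevant left unitary factor, the IID matrix is distributed as $\mathrm{diag}(\mathbf s)^{1/2}\mathbf Q\mathbf V$, with independent factors. Conditioning on $\mathbf V$ and setting $\mathbf z=\mathbf V\mathbf x$, we obtain
$$\mathrm{mmse}_{\rm IID}(\sigma^2)=\mathrm E_{\mathbf V,\mathbf s}\,\mathcal E\Big(\frac{\sigma^2}{s_1},\dots,\frac{\sigma^2}{s_M}\Big),\qquad \mathrm{mmse}_{\rm DFT}(\sigma^2)=\mathrm E_{\mathbf V}\,\mathcal E(\sigma^2\mathbf 1).\tag{3}$$

### B. The Standard Comparison

We use the following standard limits [15]:
$$\min_i s_i\to(1-\sqrt\delta)^2,\quad \max_i s_i\to(1+\sqrt\delta)^2,\quad \frac1M\sum_i s_i^2\to1+\delta,\quad\frac1M\sum_i\frac1{s_i}\to\frac1{1-\delta}.\tag{4}$$
By Gaussian concentration, each holds to any fixed accuracy with probability $1-O(1/N)$.

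By monotonicity, the IID system lies between two DFT systems whose SNRs are multiplied by about $(1-\sqrt\delta)^2$ and $(1+\sqrt\delta)^2$. This argument ignores the fact that the task is chosen without knowledge of $\mathbf Q$. The next section exploits that fact.

## IV. MMSE Analysis

We first derive an identity for $\mathcal E$ and then integrate it along a path leading to equal variances. In Sections IV-A and IV-B, $\mathbf u$ and $\mathbf z$ are bounded.

### A. An Identity for the MMSE

Let $\mathbf m=\mathrm E\{\mathbf u\mid\mathbf r,\mathbf Q\}$ and
$$\xi_i=-\frac{\bar w_i}{v_i},\qquad\hat\xi_i=\mathrm E\{\xi_i\mid\mathbf r,\mathbf Q\},\qquad\mathbf b_i=\mathrm E\{(\mathbf u-\mathbf m)\xi_i\mid\mathbf r,\mathbf Q\}.$$
Subscripts on $\mathcal E$ denote partial derivatives with respect to the variances.

**Proposition 1.** *We have $\mathcal E_i=2\mathrm E\|\mathbf b_i\|^2$. If $v_i\ne v_j$, then*
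$$\frac{\mathcal E_i-\mathcal E_j}{v_i-v_j}-\mathcal E_{ij}=3\,\mathrm E\|\mathbf b_i\xi_j-\mathbf b_j\xi_i\|^2-2\,\mathrm E\|\mathbf b_i\hat\xi_j-\mathbf b_j\hat\xi_i\|^2-\frac32\Big(\frac{\mathcal E_i}{v_j}+\frac{\mathcal E_j}{v_i}\Big).\tag{5}$$

The first formula is of the type given in [12], [16]. For the second, we apply Cayley's determinantal differential operator to the noise covariance. We then integrate by parts as Bedford and Taylor did for the complex Monge–Ampère operator [17].

*Proof:* Both sides are additive over the entries of $\mathbf u$. We may therefore take $d=1$ and $(i,j)=(1,2)$.

Fix $\mathbf Q$, and let the noise have a general covariance $\mathbf K$ and density $\gamma$. Put
$$p(\mathbf r)=\mathrm E\,\gamma(\mathbf r-\mathbf Q\mathbf z),\qquad q(\mathbf r)=\mathrm E\{u\,\gamma(\mathbf r-\mathbf Q\mathbf z)\}.$$
Then $m=q/p$, and the MMSE is $\mathrm Eu^2-\Psi(\mathbf K)$ with $\Psi=\int q^2/p$. By boundedness, $p$ has Gaussian decay, and every derivative of $p$ or $q$ is bounded by $p$ times a polynomial. This justifies the differentiations and integrations by parts below.

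Let $\partial_i,\bar\partial_i$ be the Wirtinger derivatives in $r_i$. Differentiating $p$ or $q$ with respect to $\mathbf K$ in a Hermitian direction $\boldsymbol\Delta$ is the same as applying $D=\sum\Delta_{ij}\partial_i\bar\partial_j$. Hence
$$\Psi'[\boldsymbol\Delta]=\int(2mDq-m^2Dp)=-2\int p\sum\Delta_{ij}\,\partial_im\,\bar\partial_jm,\tag{6}$$
$$\Psi''[\boldsymbol\Delta,\boldsymbol\Delta']=\int\Big\{\frac2p(Dq-mDp)(D'q-mD'p)+2m\,DD'q-m^2DD'p\Big\}.\tag{7}$$
At $\mathbf K=\mathrm{diag}(\mathbf v)$,
$$\partial_im=b_i,\qquad\frac{\partial_ip}{p}=\hat\xi_i,\qquad\frac{\partial_i\bar\partial_jp}{p}=\mathrm E\{\xi_i\bar\xi_j\mid\mathbf r\}-\frac{1_{\{i=j\}}}{v_i}.\tag{8}$$
The first claim follows from (6) and (8).

Let $\mathbf E_{ij}$ be the matrix units. Take
$$\boldsymbol\Delta_1=\mathbf E_{11},\quad\boldsymbol\Delta_2=\mathbf E_{22},\quad\boldsymbol\Delta_3=\mathbf E_{12}+\mathbf E_{21},\quad\boldsymbol\Delta_4=\mathrm j(\mathbf E_{12}-\mathbf E_{21}),$$
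and define
$$\mathcal C\Psi=\Psi''[\boldsymbol\Delta_1,\boldsymbol\Delta_2]-\tfrac14\Psi''[\boldsymbol\Delta_3,\boldsymbol\Delta_3]-\tfrac14\Psi''[\boldsymbol\Delta_4,\boldsymbol\Delta_4].$$
Since $D_3^2+D_4^2=4D_1D_2$, the fourth-order terms in (7) cancel in $\mathcal C\Psi$.

From here on, indices range over $\{1,2\}$, and $\mathbf b=(b_1,b_2)^{\rm T}$, $\hat{\boldsymbol\xi}=(\hat\xi_1,\hat\xi_2)^{\rm T}$. Let
$$\langle\mathbf X,\mathbf Y\rangle=\sum e_{ik}e_{jl}X_{ij}Y_{kl},$$
where $e$ is antisymmetric and $e_{12}=1$. Thus $\langle\mathbf X,\mathbf X\rangle=2\det\mathbf X$.

With $B_{ij}=\partial_i\bar\partial_jm$, the matrix with entries $(\partial_i\bar\partial_jq-m\,\partial_i\bar\partial_jp)/p$ equals $\mathbf B+\mathbf b\hat{\boldsymbol\xi}^{\rm H}+\hat{\boldsymbol\xi}\mathbf b^{\rm H}$. By (7), $\mathcal C\Psi$ is twice its expected determinant, so
$$\mathcal C\Psi=\mathrm E\langle\mathbf B,\mathbf B\rangle+4\,\mathrm{Re}\,\mathrm E\langle\mathbf B,\mathbf b\hat{\boldsymbol\xi}^{\rm H}\rangle-2\,\mathrm E|b_1\hat\xi_2-b_2\hat\xi_1|^2.\tag{9}$$

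Now set
$$T=\int\sum e_{ik}e_{jl}\,\partial_im\,\bar\partial_jm\,\partial_k\bar\partial_lp .$$
Integrate by parts in $\partial_k$, and then in $\bar\partial_l$. The terms containing $\partial_i\partial_k$ or $\bar\partial_j\bar\partial_l$ vanish by antisymmetry. The two steps give
$$T=\mathrm E\langle\mathbf B,\mathbf b\hat{\boldsymbol\xi}^{\rm H}\rangle=-\mathrm E\langle\mathbf B,\mathbf B\rangle .$$
On the other hand, (8) gives
$$T=\mathrm E\Big\{|b_1\xi_2-b_2\xi_1|^2-\frac{|b_1|^2}{v_2}-\frac{|b_2|^2}{v_1}\Big\}.$$
Therefore (9) becomes $\mathcal C\Psi=3T-2\mathrm E|b_1\hat\xi_2-b_2\hat\xi_1|^2$. Its average over $\mathbf Q$ is the right side of (5).

After this averaging, $\Psi$ depends only on the eigenvalues of $\mathbf K$. Adding $t\boldsymbol\Delta_3$ or $t\boldsymbol\Delta_4$ changes the eigenvalues $v_1,v_2$ by $\pm t^2/(v_1-v_2)+O(t^4)$. So the average of $\mathcal C\Psi$ also equals the left side of (5). ∎

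### B. Groups of Equal Variances

Partition the coordinates into groups $I_0,\dots,I_L$ with fractions $\pi_l=|I_l|/M\ge\theta>0$. Let $G(\mathbf a)$ be the value of $\mathcal E$ when $v_i=a_l$ for all $i\in I_l$. For distinct levels $a_l\ge1/2$, define
$$\chi_l=\frac1{\pi_l}\frac{\partial G}{\partial a_l}\ge0,\qquad\Lambda_{lk}=\frac{\chi_l-\chi_k}{a_l-a_k}-\frac1{M\pi_l\pi_k}\frac{\partial^2G}{\partial a_l\,\partial a_k}.$$
The second derivative now carries a factor $1/M$.

**Proposition 2.** *For $l\ne k$ and every $J\subseteq\{0,\dots,L\}$,*
$$\Lambda_{lk}\ge-\frac32\Big(\frac{\chi_l}{a_k}+\frac{\chi_k}{a_l}\Big),\qquad\sum_{\substack{l,k\in J\\ l<k}}\Lambda_{lk}\le\frac92\sum_{l\in J}\chi_l+\frac{C(L,\theta)}M.\tag{10}$$

*Proof:* Average (5) over $i\in I_l$ and $j\in I_k$, and multiply by $M$. The left side becomes $\Lambda_{lk}$. By the conditional Jensen inequality, the second expectation in (5) is at most the first. This proves the lower bound.

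For the upper bound, drop the second expectation. Put
$$\beta_l=\frac M{|I_l|}\sum_{i\in I_l}\|\mathbf b_i\|^2,\qquad\zeta_l=\frac1{|I_l|}\sum_{i\in I_l}|\xi_i|^2,\qquad\boldsymbol\alpha_l=\frac{\sqrt M}{|I_l|}\sum_{i\in I_l}\mathbf b_i\bar\xi_i .$$
Then $\chi_l=2\mathrm E\beta_l$ and
$$\Lambda_{lk}\le3\,\mathrm E\big\{\beta_l(\zeta_k-1/a_k)+\beta_k(\zeta_l-1/a_l)-2\,\mathrm{Re}\,\boldsymbol\alpha_k^{\rm H}\boldsymbol\alpha_l\big\}.$$
Sum over the pairs in $J$. Using $\|\sum_J\boldsymbol\alpha_l\|^2\ge0$ and $\|\boldsymbol\alpha_l\|^2\le\beta_l\zeta_l$, we get
$$\sum_{l<k}\Lambda_{lk}\le3\sum_{l\in J}\frac{\mathrm E\beta_l}{a_l}+3\sum_{l,k\in J}\mathrm E\{\beta_l(\zeta_k-1/a_k)\}.\tag{11}$$

Let $Z_k=\big(\zeta_k-1/a_k-1/(L+1)\big)_+$. The variable $\zeta_k$ is an average of at least $\theta M$ independent exponential variables with mean $1/a_k\le2$. Hence $\mathrm EZ_k^4$ is exponentially small in $M$. By Cauchy–Schwarz,
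$$\beta_l\le M\,\mathrm E\{\|\mathbf u\|^2\mid\mathbf r,\mathbf Q\}\,\mathrm E\{\zeta_l\mid\mathbf r,\mathbf Q\}.$$
Hölder's inequality with exponents $(2,4,4)$ now gives $\mathrm E\{\beta_lZ_k\}=O(1/M)$.

Each term of the last sum in (11) is therefore at most $\mathrm E\beta_l/(L+1)+O(1/M)$. So the right side of (11) is at most $9\sum_J\mathrm E\beta_l+O(1/M)$. ∎

The next statement is deterministic. It shows that inequalities like (10) make $\chi_l$ nearly non-increasing and $a_l^3\chi_l$ nearly non-decreasing.

**Proposition 3.** *For $\kappa\ge2$ and $\omega>0$, there is $h_*>0$ with the following property. Let $a_l=a_0+lh\in[1/2,2\kappa]$ for $0\le l\le L$, where $0<h\le h_*$. Suppose that $f_l>0$ satisfy*
$$\frac{f_{l+1}-f_l}h\ge-\Big(\frac3{2a_l}+h\Big)(f_l+f_{l+1}),\qquad\sum_{\substack{l,k\in J\\ l<k}}\frac{f_k-f_l}{(k-l)h}\le5\sum_{l\in J}f_l\tag{12}$$
*for all $l<L$ and all $J$. Then, for $l\le k$,*
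$$\frac1{1+\omega}\Big(\frac{a_l}{a_k}\Big)^3\le\frac{f_k}{f_l}\le1+\omega.\tag{13}$$

*Proof:* Implied constants depend only on $\kappa$. The first inequality in (12) gives
$$\ln\frac{f_{l+1}}{f_l}\ge-\frac{3h}{a_l}-O(h^2)\ge-3\ln\frac{a_{l+1}}{a_l}-O(h^2).$$
Summing over at most $2\kappa/h$ steps proves the lower bound.

Together with the case $J=\{l,l+1\}$, this also shows that $|\ln(f_{l+1}/f_l)|=O(h)$. Let $R=\lceil h^{-1/2}\rceil$. Values at most $R$ steps apart agree up to a factor $1+O(\sqrt h)$. This proves the upper bound when $k-l\le R$.

For larger separations, take $J=\{l,\dots,l+R\}$. Each difference quotient in (12) is an average of quotients over single steps. Hence the left side of the second inequality equals
$$\binom{R+1}2\frac{\bar f_{l+1}-\bar f_l}h,\qquad\bar f_l=\sum_{j=0}^{R-1}c_jf_{l+j},$$
where the $c_j$ are nonnegative, sum to one, and do not depend on $l$. The right side is $O(R\bar f_l)$. Thus $\bar f_{l+1}/\bar f_l\le1+O(h/R)$.

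Multiplying over at most $2\kappa/h$ steps gives $\bar f_{k-R+1}\le(1+O(\sqrt h))\bar f_l$. Consequently $f_k\le(1+O(\sqrt h))f_l$. ∎

### C. Comparison with Equal Variances

Define the power mean $\mu_\nu(\mathbf v)=\big(\frac1M\sum_iv_i^\nu\big)^{1/\nu}$. We now drop the boundedness assumption.

**Proposition 4.** *For $\kappa\ge2$ and $\varepsilon\in(0,1)$, there is $C=C(\kappa,\varepsilon)$ with the following property. For every $M$, every pair $(\mathbf z,\mathbf u)$ with $\mathrm E\|\mathbf u\|^4\le1$, and every $\mathbf v$ with $\max_iv_i\le\kappa\min_iv_i$,*
$$\mathcal E\big((1-\varepsilon)\mu_{-2}(\mathbf v)\mathbf 1\big)-\frac CM\ \le\ \mathcal E(\mathbf v)\ \le\ \mathcal E\big((1+\varepsilon)\mu_1(\mathbf v)\mathbf 1\big)+\frac CM.\tag{14}$$

*Proof:* The MMSE is continuous under $L^2$ approximation of $\mathbf u$. For bounded $\mathbf u$, it is continuous under total-variation approximation of $(\mathbf z,\mathbf u)$. By truncation, we may therefore assume that both are bounded.

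Rescaling $\mathbf z$, we may assume $1\le v_i\le\kappa$. We may also take $\varepsilon$ small and $M$ large. It suffices to prove (14) with $O_\kappa(\varepsilon)$ in place of $\varepsilon$.

Set $(\nu,\varsigma)=(1,+1)$ for the upper bound and $(\nu,\varsigma)=(-2,-1)$ for the lower bound. Let $h_*$ be given by Proposition 3 with $\omega=\varepsilon/\kappa$.

*1) Quantization.* Take a uniform grid on $[1,\kappa]$ with spacing $h_0\le\min(\varepsilon,h_*/2)$.

If $\varsigma=+1$, round every $v_i$ up to the grid. Then take the $\lceil\varepsilon M\rceil$ smallest entries, and distribute them evenly over all grid points from the largest of their values up to $\kappa$. If $\varsigma=-1$, round down, and distribute the $\lceil\varepsilon M\rceil$ largest entries over all grid points from the smallest of their values down to $1$.

The occupied levels $a_0^*<\dots<a_L^*$ are consecutive grid points. Each has a fraction $\pi_l\ge\theta(\kappa,\varepsilon)>0$. The power mean has changed by $O_\kappa(\varepsilon)$, and monotonicity gives
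$$\varsigma\,\mathcal E(\mathbf v)\le\varsigma\,G(\mathbf a^*).\tag{15}$$
If $L=0$, we are done.

*2) A path to nearly equal variances.* For $t\in[\varepsilon,1]$, let $a_l(t)=c(t)+ta_l^*$, where $c(1)=0$ and
$$\dot c=-\frac{\sum_l\pi_la_l^{\nu-1}a_l^*}{\sum_l\pi_la_l^{\nu-1}}.$$
Then
$$\sum_l\pi_la_l^{\nu-1}\dot a_l=0,\tag{16}$$
so the power mean is constant along the path.

The velocities $\dot a_l$ increase with $l$ and satisfy $\dot a_0\le0\le\dot a_L$ and $|\dot a_l|\le\kappa$. In particular, the path stays in $[1,\kappa]^{L+1}$ as $t$ decreases from $1$. At $t=\varepsilon$, all levels are within $\varepsilon\kappa$ of the power mean.

We use the rescaled path
$$\hat{\mathbf a}(t)=e^{\varsigma\varepsilon(1-t)}\mathbf a(t).$$
Its levels form an arithmetic progression with step $h\in[\varepsilon h_0/2,\,2h_0]$.

*3) Smoothing.* Let $\varphi$ be a smooth probability density supported in $[0,\rho]^{L+1}$. Define
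$$\tilde G(\mathbf a)=\int G(\mathbf a+\varsigma\mathbf a')\varphi(\mathbf a')\,\mathrm d\mathbf a',\qquad\tilde\chi_l=\frac1{\pi_l}\frac{\partial\tilde G}{\partial a_l}.$$
Average (10) in the same way around $\hat{\mathbf a}(t)$. Since $0\le G\le1$, moving the two derivatives onto $\varphi$ shows that the second-derivative terms contribute $O(1/M)$.

Over the support of $\varphi$, the coefficients $1/(a_l-a_k)$ vary by at most $2\rho/h^2$, and the coefficients $1/a_l$ by at most $4\rho$. They multiply the nonnegative functions $\chi_l$. Choose $\rho=\rho(\kappa,\varepsilon)\le\varepsilon$ so small that, along the whole path,
$$2\rho/h^2+6\rho\le h,\qquad2L\rho/h^2\le1/2.$$
Then the $\tilde\chi_l$ satisfy (12) at $\hat{\mathbf a}(t)$, up to additive errors $O(1/M)$.

Adding a common positive constant to the $\tilde\chi_l$ leaves the left sides of (12) unchanged and loosens both right sides. So $f_l=\tilde\chi_l+C'/M$ satisfies (12) exactly for a suitable $C'=C'(\kappa,\varepsilon)$. Hence (13) holds.

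*4) Integration.* Fix $t$, and let $k$ be the first index with $\dot a_k\ge0$. Treating $l<k$ and $l\ge k$ separately, we obtain from (13) that
$$\varsigma f_l\dot a_l\le\varsigma f_k\Big(\frac{a_l}{a_k}\Big)^{\nu-1}\dot a_l+\omega f_l|\dot a_l|.$$
Multiply by $\pi_l$ and sum. By (16),
$$\varsigma\sum_l\pi_lf_l\dot a_l\le\omega\kappa\sum_l\pi_lf_l=\varepsilon\sum_l\pi_lf_l.$$
Since $a_l\ge1$, it follows that
$$\varsigma\frac{\mathrm d}{\mathrm dt}\tilde G(\hat{\mathbf a}(t))=e^{\varsigma\varepsilon(1-t)}\sum_l\pi_l\tilde\chi_l\,(\varsigma\dot a_l-\varepsilon a_l)\le O(1/M).$$
Integrate over $[\varepsilon,1]$. Using (15) and $\varsigma G\le\varsigma\tilde G$, we get
$$\varsigma\,\mathcal E(\mathbf v)\le\varsigma\,\tilde G(\hat{\mathbf a}(\varepsilon))+O(1/M).$$
Every variance entering $\tilde G(\hat{\mathbf a}(\varepsilon))$ equals $\mu_\nu(\mathbf v)+O_\kappa(\varepsilon)$. Monotonicity of $\mathcal E$ completes the proof. ∎

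### D. Comparison of the DFT and IID Ensembles

The following is our main result.

**Corollary 1.** *For $\delta,\varepsilon\in(0,1)$, there is $C=C(\delta,\varepsilon)$ such that, for every $N$, every $\sigma^2>0$ and every task,*
$$\mathrm{mmse}_{\rm DFT}\Big(\frac{(1-\varepsilon)\sigma^2}{\sqrt{1+\delta}}\Big)-\frac CN\ \le\ \mathrm{mmse}_{\rm IID}(\sigma^2)\ \le\ \mathrm{mmse}_{\rm DFT}\Big(\frac{(1+\varepsilon)\sigma^2}{1-\delta}\Big)+\frac CN.\tag{17}$$

*Proof:* Put $v_i=\sigma^2/s_i$. By (4), outside an event of probability $O(1/N)$, the ratio $\max v_i/\min v_i$ is bounded by a constant depending on $\delta$. Outside such an event, $\mu_{-2}(\mathbf v)/\sigma^2$ and $\mu_1(\mathbf v)/\sigma^2$ are also as close as desired to $1/\sqrt{1+\delta}$ and $1/(1-\delta)$. Apply Proposition 4 with $\varepsilon/2$ conditionally on $(\mathbf V,\mathbf s)$, and average using (3). ∎

The scrambler enters only through (3). Without it, the same proof compares $\mathbf F_{\rm partial}$ with $\mathrm{diag}(\mathbf s)^{1/2}\mathbf Q\mathbf F_{\rm partial}$, which has the singular values of the IID matrix.

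Because $C$ does not depend on $d$, the result also covers exact support recovery and the decoding of arbitrary codebooks.

**Corollary 2.** *Let $P_{\rm DFT}$ and $P_{\rm IID}$ be the minimum error probabilities for identifying any finite-valued quantity jointly distributed with $\mathbf x$. With the same $C$,*
$$P_{\rm DFT}\Big(\frac{(1-\varepsilon)\sigma^2}{\sqrt{1+\delta}}\Big)\le2P_{\rm IID}(\sigma^2)+\frac CN,\qquad P_{\rm IID}(\sigma^2)\le2P_{\rm DFT}\Big(\frac{(1+\varepsilon)\sigma^2}{1-\delta}\Big)+\frac CN.$$

*Proof:* Let $\mathbf u$ be the indicator vector of the quantity. For posterior probabilities $p_i$, the conditional MMSE is $1-\sum_ip_i^2$. This lies between $1-\max_ip_i$ and $2(1-\max_ip_i)$. Now apply (17). ∎

Both constants in (17) are already needed for the signal model of [2]. Let $\mathbf g$ have independent entries that are $\mathcal{CN}(0,1/\lambda)$ with probability $\lambda\in(0,1]$, and zero otherwise.

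**Proposition 5.** *The following hold with or without the scrambler.*

*(i) Fix $\lambda\in(0,1]$ and $c>0$. Let $u\in\{0,1\}$ be equiprobable and independent of $\mathbf g$. Let $\mathbf x=u\mathbf g$ and $\sigma^2=\sqrt M/c$. Then*
$$\mathrm{mmse}_{\rm DFT}(\sigma^2)\to\Phi(c),\qquad\mathrm{mmse}_{\rm IID}(\sigma^2)\to\Phi(c\sqrt{1+\delta}),$$
*for a strictly decreasing function $\Phi$.*

*(ii) Let $\lambda=1$, $\mathbf x=\mathbf g$ and $\mathbf u=\mathbf x/\sqrt{2N}$, viewed as a real vector. If $0<\Gamma<1/(1-\delta)$, then for every sufficiently small fixed $\sigma^2$,*
$$\liminf_{N\to\infty}\big[\mathrm{mmse}_{\rm IID}(\sigma^2)-\mathrm{mmse}_{\rm DFT}(\Gamma\sigma^2)\big]>0.$$

*Hence neither $\sqrt{1+\delta}$ nor $1/(1-\delta)$ in (17) can be replaced by a smaller constant.*

*Proof:* (i) For Gaussian signals, this is the classical weak-signal detection calculation [18]. We reduce to that case by a second-moment argument.

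Consider any sequence of matrices with bounded norm for which $\mathbf R=\mathbf A^{\rm H}\mathbf A$ satisfies $\mathrm{tr}(\mathbf R^2)/M\to m_2$. Let $\mathcal L_\lambda$ be the likelihood ratio of $u=1$ to $u=0$, and let $\mathrm E_0$ denote expectation under $u=0$. Take $\lambda_1,\lambda_2\in\{\lambda,1\}$ and independent signals $\mathbf g_1,\mathbf g_2$ with these parameters. Then
$$\mathrm E_0\{\mathcal L_{\lambda_1}\mathcal L_{\lambda_2}\}=\mathrm E\,e^{2\mathrm{Re}(\mathbf g_1^{\rm H}\mathbf R\mathbf g_2)/\sigma^2}=\mathrm E\prod_j\big(1-\lambda_2+\lambda_2e^{\tau_j/\lambda_2}\big),$$
where $\tau_j=c^2|(\mathbf R\mathbf g_1)_j|^2/M$.

The sum $\sum_j\tau_j$ has mean tending to $c^2m_2$ and variance $O(1/N)$. Also, $\mathrm E\sum_j\tau_j^2=O(1/N)$. So the product tends to $e^{c^2m_2}$ in probability. It is at most $\exp(C\|\mathbf g_1\|^2/N)$, which is bounded in $L^2$ for large $N$. The expectations therefore converge to the same limit, and
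$$\mathrm E_0(\mathcal L_\lambda-\mathcal L_1)^2\to0.$$

Let $t_1,\dots,t_M$ be the eigenvalues of $\mathbf A\mathbf A^{\rm H}/\sigma^2$. Under $u=0$,
$$\ln\mathcal L_1=\sum_i\Big(\frac{t_i}{1+t_i}X_i-\ln(1+t_i)\Big),$$
where the $X_i$ are independent unit exponential variables. Since $t_i=O(M^{-1/2})$ and $\sum_it_i^2\to c^2m_2$, this converges in law to $\mathcal N(-c^2m_2/2,\,c^2m_2)$.

The MMSE equals $\frac12\mathrm E_0\{\mathcal L_\lambda/(1+\mathcal L_\lambda)\}$. It therefore tends to $\Phi(c\sqrt{m_2})$, where $\Phi(a)$ is the MMSE of $u$ given $au+\mathcal N(0,1)$. This function is strictly decreasing [16]. Finally, $m_2=1$ for orthonormal rows, and $m_2=1+\delta$ for the IID ensemble.

(ii) For a matrix with squared singular values $s_i$, the MMSE is
$$\frac1{2N}\Big(N-M+\sum_i\frac{\sigma^2}{s_i+\sigma^2}\Big).$$
For the IID ensemble, (4) shows that the average term of the sum is asymptotically $\sigma^2/(1-\delta)+O(\sigma^4)$. For orthonormal rows at noise variance $\Gamma\sigma^2$, each term is less than $\Gamma\sigma^2$. ∎

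## V. Numerical Examples

Table I evaluates the sharp limits in (17). The values in parentheses are the bounds from Section III-B.

**Table I. Largest SNR loss and gain of DFT relative to IID over all tasks (dB)**

| $\delta$ | Largest loss | Largest gain |
|---|---|---|
| 0.25 | 0.48 (3.52) | 1.25 (6.02) |
| 0.50 | 0.88 (4.65) | 3.01 (10.67) |
| 0.70 | 1.15 (5.28) | 5.23 (15.74) |
| 0.90 | 1.39 (5.79) | 10.00 (25.79) |

The gain in [2] can be located within this range. Let $\eta$ be the effective SNR at a fixed point of the state evolution, and let $\alpha$ be $\eta$ times the scalar MMSE at that SNR. The fixed-point equations in [2] can be rearranged as
$$\sigma^2_{\rm AMP}=\frac{\delta-\alpha}\eta,\qquad\sigma^2_{\rm TSR}=\frac{\delta-\alpha}{\eta(1-\alpha)}.$$
At a common fixed point, the gain of TSR is thus $1/(1-\alpha)$ with $0<\alpha<\delta$. It always lies between $1$ and our upper limit.

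For the parameters $\delta=0.7$ and $\lambda=0.4$ used in [2], the gain approaches 2.22 dB at high SNR, where $\alpha\to\lambda$. For detecting the presence of the same signal in strong noise, Proposition 5 shows that the same partial DFT matrix loses 1.15 dB.

## VI. Conclusions

We showed that orthogonal rows are not better than IID rows for every estimation task, and we found the sharp SNR gap in both directions. The bounds concern optimal estimators and hold uniformly over signals, targets and noise levels.

Proposition 4 compares a spectrum of bounded condition number with a flat one. The comparison of two general spectra remains open. We conjecture that, asymptotically, one variance profile in (2) is better than another for all tasks exactly when its value of $\frac1M\sum_i(a+v_i)^{-2}$ is larger for every $a\ge0$. It would also be useful to replace the Haar scrambler by a fast one.
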